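\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\qedsymbol}{$\blacklozenge$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Ws}{W^{\mathrm{sep}}}

\begin{document}

\title{The Limits of Separate Auctions\\ for Complementary Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how efficiently complementary goods can be allocated when each has a different seller. A seller may run any sealed-bid mechanism, but sees only the messages sent to her. Bidders have independent private types with full support on a cube, and a common supermodular value function whose synergies are nondecreasing in the type. For two goods with some synergy, we show that efficient welfare can be attained, or even approached, if and only if it is never better to split the goods between bidders. We give a characterization for any number of goods when the slopes of values lie between two positive constants and the type densities vanish at the boundary. Without these two conditions, we show that the best separate mechanisms for $m$ goods, which may use the prior and a common lottery, lose a factor $(1+o(1))\sqrt m$ of welfare in the worst case.
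\end{abstract}

\section{Introduction}

This paper asks what simultaneous, separate auctions for complementary goods can achieve when their format is unrestricted. Shin (2013) models buyers who assemble a package from unrelated sellers, as when a firm bids for both a manufacturer and its supplier. In that model each seller uses a first-price auction, and a buyer risks paying for part of a package without winning the rest. Is the resulting inefficiency due to the first-price format, or to the separation of the sellers?

There is a natural reason to blame the format. Every seller could ask each bidder for his entire valuation, compute the efficient allocation of all the goods, and deliver her own good accordingly. No seller would lack any information. However, a bidder can tell different things to different sellers. We obtain two results on the cost of this freedom, for independent private values and a common supermodular value function.

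First, we characterize when the cost is zero. With two goods and some synergy, separate sellers can reach efficiency exactly when it is never better to split the goods. In every other case, welfare is bounded away from the efficient level, uniformly over all mechanisms and all of their equilibria. With identically distributed bidders, it follows that no redesign is efficient unless the first-price auctions already have an efficient equilibrium. For more goods, under a regularity condition on slopes and densities, the criterion is that types with the same value for a cluster of complements have a common vector of supporting prices. Second, we find the largest possible cost. With $m$ goods, separate sellers who know the prior and share a lottery can always obtain a fraction $1/(\sqrt m+2)$ of efficient welfare. For infinitely many $m$ there are markets in which they cannot obtain $1/(\sqrt m-\frac12)$.

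Three lines of earlier work are related. The first fixes the auction format. Krishna and Rosenthal (1996), Shin (2013) and Gentry, Komarova, Schiraldi and Shin (2019) study equilibria with synergies. Bikhchandani (1999) relates pure equilibria under complete information to Walrasian equilibria. Feldman, Fu, Gravin and Lucier (2013) show that first-price auctions lose at most a constant factor when values are subadditive. The closest lower bound to ours is that of Hassidim, Kaplan, Mansour and Nisan (2011), who give markets in which all mixed equilibria of simultaneous first-price auctions lose a factor $\Omega(\sqrt{m/\log m})$. Their markets have complete information, so sellers who could choose their mechanisms would avoid the loss. For divisible goods, Wittwer (2021) and Rostek and Yoon (2021) study demand schedules that cannot be made contingent across markets.

The second line limits information. Roughgarden (2014) shows that, for general valuations, all mechanisms with low-dimensional bids have some poor approximate equilibria. Essaidi (2026) studies agencies that allocate complementary resources using local information. Here messages are unlimited, and the lower bounds apply to the best equilibrium.

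The third line proves that efficiency is impossible for a single auctioneer who faces an additional obstacle. Examples are interdependent values (Jehiel and Moldovanu, 2001), false-name bids (Yokoo, Sakurai and Matsubara, 2004) and core constraints (Goeree and Lien, 2016). None of these is present in our model, where a single owner of all the goods could run an efficient Vickrey--Clarke--Groves auction.

Our proof for two goods adds incentive constraints around a loop of types, in the manner of Rochet (1987), but it changes the report to only one seller. The proof for more goods combines payoff equivalence (Holmstr\"om, 1979) with the Bondareva--Shapley theorem. The welfare guarantee scales down a fractional allocation, as in Lavi and Swamy (2011) and Alaei (2014), and uses complementarity to rule out inconsistent reports.

Section 2 describes the model and states the theorems. Sections 3 and 4 prove them, and Section 5 lists the questions that remain.

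\section{Separate mechanisms for complementary goods}

We first describe a market with $n$ bidders and $m$ sellers. The theorems are stated at the end of the section. For a vector $p$ and a set of goods $S$, write $p(S)=\sum_{k\in S}p_k$.

\subsection{Environment}

\begin{description}
\item[Bidder] $i\in\{1,\dots,n\}$, with $n\ge2$.

\item[Object] $k\in M=\{1,\dots,m\}$, owned by seller $k$. Bidder $i$ privately observes a type $\theta_i\in X=[0,1]^m$. Types are independent across bidders. Each $\theta_i$ has a density that is bounded away from zero on compact subsets of the interior of $X$. The densities may differ across bidders, and the coordinates of one type may be correlated.

\item[Message] Bidders act simultaneously, and each sends one message to each seller. Message spaces are arbitrary measurable spaces. Seller $k$ decides who receives good $k$, if anyone, and what each bidder pays her. Her decisions are measurable functions of the messages \emph{she} receives and of a lottery. The lottery is common to all sellers, independent of the types, and drawn after the messages are sent. We call such a system a \emph{separate mechanism}. The sellers may design it jointly, knowing the value function and the type distributions. Payments may be negative and may be charged to losers.

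\item[Utility] A bidder of type $x$ who receives the set $S$ gets $v(S,x)$ minus his payments, where $v(\emptyset,x)=0$. We assume the following throughout.

(A1) $v(S,\cdot)$ is nonnegative and continuous. It depends only on $(x_k)_{k\in S}$ and is strictly increasing in each of these coordinates.

(A2) $v(S\cup T,x)+v(S\cap T,x)\ge v(S,x)+v(T,x)$ for all $S,T,x$.

(A3) For disjoint $S$ and $T$, the synergy $\lambda(S,T,x)=v(S\cup T,x)-v(S,x)-v(T,x)$ is nondecreasing in $x$.
\end{description}

For two goods these are the assumptions of Shin (2013), with values taken to be continuous and strictly increasing. For any $m$ they cover $v(S,x)=\sum_{k\in S}x_k+w(S)$ with a fixed nonnegative supermodular $w$ such that $w(\emptyset)=0$.

Write $\zero$ and $\one$ for the lowest and highest types. Starting from $M$, divide a set $K$ into nonempty parts $S$ and $K\setminus S$ whenever $\lambda(S,K\setminus S,\one)=0$. The sets that remain when no further division is possible are called \emph{clusters}. By (A2) and (A3), $\lambda$ is nonnegative and nondecreasing in each of its three arguments. Hence
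\begin{equation}\label{eq:add}
v(S,x)=\sum_{\text{clusters }K}v(S\cap K,x)\qquad\text{for all }S,x.
\end{equation}

The next assumption is used only in Theorem 1, and only when some cluster has at least three goods.

\medskip
(A4) There are constants $0<L_0\le L_1$ such that, for $k\in S$, raising $x_k$ by $h$ raises $v(S,x)$ by between $L_0h$ and $L_1h$. Also, the probability that $\theta_i$ is within $\delta$ of the boundary of $X$ is $o(\delta)$ as $\delta\to0$.
\medskip

The second part holds whenever the densities tend to zero at the boundary.

\subsection{Equilibrium and efficiency}

An \emph{equilibrium} is a Bayesian Nash equilibrium, possibly mixed: almost surely, each bidder's vector of messages maximizes his expected utility given his type. We require each message to carry a finite expected payment. The \emph{welfare} of an allocation $(S_1,\dots,S_n)$ is $\sum_i v(S_i,\theta_i)$. Let $W^*$ be the expectation of the maximum welfare. Let $\Ws$ be the supremum of expected welfare over all separate mechanisms and all of their equilibria.

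We impose no participation constraints. The mechanisms we construct satisfy them anyway, and charge only winners.

\begin{definition}
A cluster $K$ has \emph{common prices} if, for every $s$ in the range of $v(K,\cdot)$, there is $p^s\in\R^K$ such that
\begin{equation}\label{eq:common}
p^s(K)=s,\qquad v(S,x)\le p^s(S)\quad\text{for all $S\subseteq K$ and all $x$ with }v(K,x)\le s.
\end{equation}
\end{definition}

A single good always has common prices. For $K=\{1,2\}$, the condition is equivalent to
\begin{equation}\label{eq:nosplit}
v(\{1\},x)+v(\{2\},y)\le\max\{v(K,x),v(K,y)\}\qquad\text{for all }x,y\in X.
\end{equation}
That is, it is never better to split the two goods between bidders.

\begin{theorem}
Assume (A1)--(A3). If some cluster has at least three goods, assume (A4) as well. The following are equivalent.
\begin{enumerate}
\item[(i)] $\Ws=W^*$.
\item[(ii)] Some separate mechanism has an equilibrium that is efficient with probability one.
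\item[(iii)] Every cluster has common prices.
\end{enumerate}
\end{theorem}

\begin{corollary}
Assume (A1)--(A3), let $m=2$, and suppose that the synergy is not identically zero and that types are identically distributed. Then $\Ws=W^*$ if and only if simultaneous first-price auctions, with bids in $[0,\infty)$, have an efficient monotone pure-strategy equilibrium.
\end{corollary}

Condition (iii) involves neither the distributions nor the number of bidders. In Shin's example, up to a null set of types, the goods are worth $x_1$ and $x_2$ alone and $x_1+x_2+\alpha$ together. By \eqref{eq:nosplit}, $\Ws<W^*$ exactly when $0<\alpha<1$.

With three goods, efficiency can fail even when it requires no splitting. Let good $k$ be worth $x_k$, and add $\alpha$ for every pair of goods held. With two bidders and $\alpha\ge\frac12$, a single second-price auction of the whole lot is efficient. However, each unit vector in $X$ values the lot at $1+3\alpha$, so \eqref{eq:common} requires $3\le1+3\alpha$. Under (A4), therefore, $\Ws<W^*$ for $\frac12\le\alpha<\frac23$.

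Let $R(m)$ be the supremum of $W^*/\Ws$ over all markets with $m$ goods and any number of bidders that satisfy (A1)--(A3).

\begin{theorem}
For every $m$, $R(m)\le\sqrt m+2$. If $q$ is a prime power and $q^2+q+1\le m$, then $R(m)\ge q+\frac1{q+1}$. This lower bound holds even for identically distributed types satisfying (A4). Consequently $R(m)>\sqrt m-\frac12$ when $m=q^2+q+1$, and
\[
R(m)=(1+o(1))\sqrt m\qquad\text{as }m\to\infty .
\]
\end{theorem}

\section{Proof of Theorem 1}

Clearly (ii) implies (i). Section 3.1 shows that (iii) implies (ii), and Sections 3.2--3.4 show that (i) implies (iii). We use two classical facts about a function $w$ on the subsets of a finite set $K$ with $w(\emptyset)=0$. Its \emph{core} is the set of $p\in\R^K$ with $p(K)=w(K)$ and $p(S)\ge w(S)$ for all $S$.

\begin{description}
\item[Fact 1] (Shapley, 1971). If $w$ is supermodular, then for every ordering of $K$ the vector of successive marginal contributions is in the core.
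\item[Fact 2] (Bondareva, 1963; Shapley, 1967). Call weights $\beta_S\ge0$ on the nonempty subsets \emph{balanced} if $\sum_{S\ni k}\beta_S=1$ for every $k$. The core is nonempty if and only if $\sum_S\beta_Sw(S)\le w(K)$ for all balanced $\beta$.
\end{description}

\subsection{Sufficiency of common prices}

\begin{lemma}\label{lem:suff}
If every cluster has common prices, some separate mechanism has an efficient equilibrium.
\end{lemma}

\begin{proof}
By \eqref{eq:add} we may treat each cluster $K$ separately. Fix a measurable choice of $p^s$, for example the lexicographically smallest. Each seller $k\in K$ asks every bidder for his value of $K$. She gives her good to the highest report and charges the winner $p_k^s$, where $s$ is the second-highest report.

Suppose a bidder of type $x$ faces truthful rivals whose highest value is $s$. Whatever he reports to the various sellers, he receives some $S\subseteq K$ and pays $p^s(S)$. If $v(K,x)\le s$, receiving nothing is optimal by \eqref{eq:common}. If $v(K,x)\ge s$, choose $y\le x$ with $v(K,y)=s$. By (A1) and (A3),
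\[
v(K,x)-v(S,x)\ge v(K,y)-v(S,y)\ge s-p^s(S),
\]
so receiving $K$ is optimal. Thus reporting truthfully to all sellers is a best reply. Finally, if $r$ is the highest value of $K$ among all bidders, \eqref{eq:common} bounds the welfare of every division of $K$ by $p^r(K)=r$. Hence the outcome is efficient.
\end{proof}

\subsection{Incentive constraints in the limit}

Fix any type $x\in X$ for bidder 1. Two different allocations of all the goods differ in some rival's bundle. By (A1), their welfare difference is then strictly monotone in one coordinate of that rival's type, so they tie with probability zero. An allocation that leaves a good unsold is almost surely improved by giving that good to a rival. Thus the efficient allocation is almost surely unique. Let $S^*(x)$ be the bundle it gives to bidder 1. This is a random set that depends on the rivals' types.

\begin{lemma}\label{lem:limit}
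If $\Ws=W^*$, there are functions $t_k:X\to\R$ such that, for all $x,y^1,\dots,y^m\in X$,
\begin{equation}\label{eq:ic}
U(x):=\E\,v(S^*(x),x)-\sum_kt_k(x)\ \ge\ \E\,v\bigl(\{k:k\in S^*(y^k)\},x\bigr)-\sum_kt_k(y^k).
\end{equation}
\end{lemma}

\begin{proof}
Take mechanisms and equilibria, indexed by $\nu$, whose expected welfare tends to $W^*$. Let $\ell_\nu(y,\mu)\ge0$ be the expected shortfall from maximum welfare when bidder 1 has type $y$ and sends the message vector $\mu$, while his rivals follow equilibrium $\nu$. Its equilibrium average tends to zero.

Every neighborhood of $x$ has positive probability. We can therefore choose types $y_\nu\to x$ and message vectors $\mu_\nu(x)$, optimal for $y_\nu$, such that $\ell_\nu(y_\nu,\mu_\nu(x))\to0$. At $x$, the welfare gap between the best and second-best allocations is almost surely positive, and its distribution does not depend on $\nu$. Since $v$ is uniformly continuous, sending $\mu_\nu(x)$ yields $S^*(x)$ with probability tending to one.

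Seller $k$ sees only the $k$th component of the message vector. Suppose that, for each $k$, bidder 1 sends her the $k$th component of $\mu_\nu(y^k)$. He then receives $\{k:k\in S^*(y^k)\}$ with probability tending to one.

Let $t_{\nu k}(x)$ be the expected payment to seller $k$ under $\mu_\nu(x)$, minus that under $\mu_\nu(\zero)$. Each of these two vectors is optimal for some type, who could replace its $k$th component by that of the other. Hence $|t_{\nu k}(x)|\le v(M,\one)$. By Tychonoff's theorem, the functions $t_{\nu k}$ converge pointwise along a subnet. Passing to the limit in the optimality of $\mu_\nu(x)$ gives \eqref{eq:ic}.
\end{proof}

We now restrict attention to one cluster $K$. Fix the coordinates of bidder 1 outside $K$, and take $y^k=x$ for $k\notin K$. By \eqref{eq:add}, the terms for the other clusters cancel in \eqref{eq:ic}. What remains is \eqref{eq:ic} for the market consisting of $K$ alone, and this market inherits our assumptions. So we may assume that $M$ is a cluster.

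Write $u(x)=v(M,x)$, and let $V$ be the maximum welfare that bidders $2,\dots,n$ can obtain from $M$. For $s\in[u(\zero),u(\one)]$, define
\[
\bar v(S,s)=\max\{v(S,x):u(x)\le s\}.
\]
This function is nondecreasing in $s$. It is right-continuous by compactness, and left-continuous because every nonzero type is a limit of types with smaller $u$. The maximum is attained at a type with $u(x)=s$, since a maximizer can be moved toward $\one$. Let $z(s)$ be the multiple of $\one$ with $u(z(s))=s$. By the absence of ties, $\Pr(V=s)=0$.

\subsection{Clusters of two goods}

Let $m=2$. Abbreviate $v_k(x)=v(\{k\},x)$, $\bar v_k(s)=\bar v(\{k\},s)$ and $\lambda=u-v_1-v_2$. Common prices exist exactly when
\[
\varphi(s):=\bar v_1(s)+\bar v_2(s)-s\le0\qquad\text{for all }s.
\]
Let $e_1(s)$ be the point with $u=s$ on the boundary path $(0,0)\to(1,0)\to(1,1)$. Let $e_2(s)$ be the corresponding point on the path through $(0,1)$. Then $v_k(e_k(s))=\bar v_k(s)$. The level set $\{u=s\}$ is a continuous curve from $e_2(s)$ to $e_1(s)$, along which $x_1$ rises and $x_2$ falls.

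\begin{lemma}\label{lem:two}
If $M$ is a cluster of two goods and \eqref{eq:ic} holds, then $M$ has common prices.
\end{lemma}

\begin{proof}
Suppose that $\varphi$ is positive somewhere.

\emph{Step 1: a loop of types.} Since $\varphi(u(\one))=-\lambda(\one)<0$, the number $s_0=\sup\{s:\varphi(s)>0\}$ is interior to the range of $u$, and $\varphi(s_0)=0$. An interior type $x$ can move either way along its level curve, so
\begin{equation}\label{eq:int}
v_k(x)<\bar v_k(u(x)),\qquad k=1,2.
\end{equation}
In particular, $\lambda(z(s_0))>-\varphi(s_0)=0$. We can therefore choose $s<r<s'$ near $s_0$ such that $\lambda(z(r))>0$ and $\varphi>0$ on $[s,s']$.

The \emph{outward half} of the loop follows the level curve from $e_2(s)$ to $e_1(s)$, and then the boundary to $e_1(s')$. The \emph{return half} follows the level curve to $e_2(s')$, and then the boundary to $e_2(s)$. By (A1) and (A3), the three functions $v_1$, $u-v_2$ and $u$ are nondecreasing on the outward half and nonincreasing on the return half.

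\emph{Step 2: the efficient allocation on the loop.} Let $V_k=\max_{j\ge2}v_k(\theta_j)$. Then $V_1+V_2\le V$. Giving bidder 1 nothing, good 1, good 2 or both yields welfare $V$, $v_1+V_2$, $V_1+v_2$ or $u$, respectively. The two middle numbers sum to at most $V+u$. It follows that, for each $x$, the indicator of $1\in S^*(x)$ almost surely equals
\[
\chi_1(x)=\begin{cases}
1\{v_1(x)>V-V_2\}&\text{if }u(x)\le V,\\
1\{u(x)-v_2(x)>V_1\}&\text{if }u(x)>V.
\end{cases}
\]
Define $\chi_2$ symmetrically. The inequality $v_1>V-V_2$ implies $u-v_2>V_1$. Hence $\chi_1$ is nondecreasing on the outward half and nonincreasing on the return half. For given rival types, either it is constant on the loop, or it jumps up once, at a point $x^+$, and down once, at a point $x^-$.

\emph{Step 3: summing the constraints.} Put $g(x)=v_1(x)+\lambda(x)\chi_2(x)$, so that $v_1\le g\le u-v_2$. Let type $x$ report $y$ to seller 1 and report truthfully to seller 2. Then \eqref{eq:ic} gives
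\[
t_1(y)-t_1(x)\ge\E\bigl[g(x)(\chi_1(y)-\chi_1(x))\bigr].
\]
Sum this over consecutive points of a finite partition of the loop that includes its four corners. The payments cancel, and we obtain $\E J\le0$. Here $J=0$ if $\chi_1$ has no jumps. Otherwise $J$ is the value of $g$ at the partition point preceding the upward jump, minus its value at the point preceding the downward jump. Take a sequence of partitions with mesh tending to zero. Since $J$ is bounded, Fatou's lemma gives
\begin{equation}\label{eq:fatou}
\E[\liminf J]\le0 .
\end{equation}

\emph{Step 4: the sign of $J$.} Suppose the jumps exist. There are three cases.

\begin{enumerate}
\item $V>s'$. At both jumps $v_1=V-V_2$. There $v_2\le u-v_1<V_2\le V-V_1$, so $\chi_2=0$ nearby. Both values of $g$ tend to $V-V_2$, and $J\to0$.

\item $V<s$. At both jumps $u-v_2=V_1$. There $u-v_1\ge v_2=u-V_1>V-V_1\ge V_2$, so $\chi_2=1$ nearby. Both values of $g$ tend to $V_1$, and $J\to0$.

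\item $s<V<s'$. We have $\liminf J\ge v_1(x^+)-(u-v_2)(x^-)$. If $u(x^+)<V$, then $v_1(x^+)=V-V_2$. Otherwise $x^+$ lies on the path $e_1$ at a level of at least $V$, so $v_1(x^+)\ge\bar v_1(V)$. If $u(x^-)>V$, then $(u-v_2)(x^-)=V_1$. Otherwise $x^-\le e_2(V)$, so $(u-v_2)(x^-)\le V-\bar v_2(V)$. Combining the four possibilities gives
\[
\liminf J\ \ge\ \Delta:=\min\{V-V_1-V_2,\ \bar v_2(V)-V_2,\ \bar v_1(V)-V_1,\ \varphi(V)\}.
\]
Every rival has $u(\theta_j)\le V$, so $V_k\le\bar v_k(V)$. Thus $\Delta\ge0$.
\end{enumerate}
Hence $\liminf J\ge0$ almost surely.

If $s<V<s'$ and $\Delta>0$, the jumps do exist. Indeed, at $e_2(s)$ we have $v_1\le u-v_2\le V-\bar v_2(V)<V-V_2$, so $\chi_1=0$. At $e_1(s')$ we have $u-v_2\ge v_1\ge\bar v_1(V)>V_1$, so $\chi_1=1$.

With positive probability, $\theta_2$ is close to $z(r)$ and all other rivals have coordinatewise lower types. Then $V_k=v_k(\theta_2)$ and $V=u(\theta_2)\in(s,s')$. By \eqref{eq:int} and the choice of $r$, we get $\Delta>0$. So $\liminf J>0$ with positive probability, which contradicts \eqref{eq:fatou}.
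\end{proof}

\subsection{Clusters of three or more goods}

In this subsection (A4) holds. Let $G(x)$ be the expected maximum welfare when bidder 1 has type $x$.

\begin{lemma}\label{lem:equiv}
If \eqref{eq:ic} holds, then $U-G$ is constant on $X$.
\end{lemma}

\begin{proof}
Both $U(y)-U(x)$ and $G(y)-G(x)$ lie between
\[
\E[v(S^*(x),y)-v(S^*(x),x)]\quad\text{and}\quad\E[v(S^*(y),y)-v(S^*(y),x)].
\]
For $U$ this follows from \eqref{eq:ic} with the same report to all sellers, and for $G$ from efficiency. The two bounds differ by at most $2L_1\|y-x\|_1\Pr(S^*(y)\ne S^*(x))$. The probability tends to zero as $y\to x$, because the efficient allocation at $x$ is almost surely unique. So $U-G$ has derivative zero at every point of $X$.
\end{proof}

\begin{lemma}\label{lem:many}
If $M$ is a cluster and (A4) and \eqref{eq:ic} hold, then $M$ has common prices.
\end{lemma}

\begin{proof}
Define the continuous function
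\[
\psi(s)=\max_{\beta\text{ balanced}}\ \sum_S\beta_S\,\bar v(S,s)-s\ \ge0 .
\]
By Fact 2, prices satisfying \eqref{eq:common} exist at level $s$ exactly when $\psi(s)=0$. Suppose that $\psi$ is positive somewhere.

\emph{Step 1: the highest level at which common prices fail.} Let $p$ be the average, over all orderings, of the marginal contribution vectors of $v(\cdot,\one)$. For $\emptyset\ne S\ne M$, an ordering that puts $S$ last assigns it $u(\one)-v(M\setminus S,\one)$. This exceeds $v(S,\one)$ because $M$ is a cluster. With Fact 1, it follows that $p(S)>v(S,\one)$. Lowering $p$ slightly shows that $\psi$ vanishes near $u(\one)$. Hence $s_0=\sup\{s:\psi(s)>0\}$ is interior to the range of $u$.

For small $\delta>0$, put
\[
s=\max\{r:\psi(r)\ge\delta\},\qquad s'=s+\delta/2 .
\]
Then $\psi(s)=\delta$, and $\psi\le\delta$ above $s$. Both $s$ and $s'$ tend to $s_0$ as $\delta\to0$.

\emph{Step 2: only types near the boundary share the goods.} Consider any group of bidders whose highest value of $M$ is $r\ge s$. Let $(S_j)$ be an efficient division of all of $M$ among them, and let $x^j$ be their types. The nonempty parts of a partition, each with weight one, are balanced. Therefore
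\begin{equation}\label{eq:squeeze}
r\le\sum_jv(S_j,x^j)\le\sum_j\bar v(S_j,r)\le r+\delta .
\end{equation}
The middle inequality holds term by term, so $v(S_j,x^j)\ge\bar v(S_j,r)-\delta$ for each $j$.

Let $C=2L_1/L_0^2$. We claim that if $\emptyset\ne S_j\ne M$, then $x^j$ is within $C\delta$ of the boundary of $X$. Otherwise we could raise one coordinate in $S_j$ by $2\delta/L_0$ and lower one coordinate outside $S_j$ by $C\delta$. This would raise $v(S_j,\cdot)$ by at least $2\delta$ without raising $u$, contrary to the definition of $\bar v(S_j,r)$.

For small $\delta$, the types $z(s)$ and $z(s')$ are farther than $C\delta$ from the boundary. So for $r\in\{s,s'\}$, the set $S^*(z(r))$ is $M$ when $V<r$ and is empty when $V>r$.

\emph{Step 3: the probability $H=\Pr(s<V<s')$ is at least a constant times $\delta$.} Fix a closed box around $z(s_0)$ in the interior of $X$. Choose it so thin in the last $m-1$ coordinates that $u$ covers a fixed neighborhood of $s_0$ along each of its segments in the first coordinate direction. On each such segment, the set where $s<u<s'$ has length at least $\delta/(2L_1)$. Fix also a closed interior box on which $u<s_0$.

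With probability at least a constant times $\delta$, the type $\theta_2$ lies in the first box with $s<u(\theta_2)<s'$, and any other rivals lie in the second box. Step 2, applied to the rivals alone, then gives $V=u(\theta_2)$ for small $\delta$.

\emph{Step 4: inconsistent reports.} Let $\tau_k=t_k(z(s'))-t_k(z(s))$. Type $z(s')$ could report $z(s)$ to all sellers, so
\begin{equation}\label{eq:total}
\tau(M)\le s'H .
\end{equation}
For each nonempty $S$, choose a type $x^S$ with $u(x^S)=s$ and $v(S,x^S)=\bar v(S,s)$. Let this type report $z(s')$ to the sellers in $S$ and $z(s)$ to the others. He receives $M$ if $V<s$, the set $S$ if $s<V<s'$, and nothing if $V>s'$. By \eqref{eq:ic} and Lemma \ref{lem:equiv},
\begin{equation}\label{eq:dev}
H\,\bar v(S,s)-\tau(S)\le U(x^S)-U(z(s))=G(x^S)-\E\max\{s,V\}.
\end{equation}

By \eqref{eq:squeeze}, the maximum welfare at $x^S$ exceeds $\max\{s,V\}$ by at most $\delta$. It exceeds it only if bidder 1 receives a nonempty proper subset of $M$. In that case some rival does too, and by Step 2 that rival is within $C\delta$ of the boundary. By (A4), the right side of \eqref{eq:dev} is therefore $o(\delta^2)$.

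Sum \eqref{eq:dev} with balanced weights that attain $\psi(s)$. The weights add up to at most $m$, so $H(s+\delta)-\tau(M)\le o(\delta^2)$. Together with \eqref{eq:total}, this gives $H\delta/2\le o(\delta^2)$, which contradicts Step 3.
\end{proof}

Lemmas \ref{lem:limit}, \ref{lem:two} and \ref{lem:many} show that (i) implies (iii). This completes the proof of Theorem 1.

\subsection{First-price auctions}

\begin{proof}[Proof of Corollary 1]
First-price auctions form a separate mechanism, so an efficient equilibrium gives $\Ws=W^*$. Conversely, if $\Ws=W^*$, Theorem 1 gives $\varphi\le0$. Then
\[
p_1^s=\tfrac12\bigl(\bar v_1(s)+s-\bar v_2(s)\bigr),\qquad p_2^s=\tfrac12\bigl(\bar v_2(s)+s-\bar v_1(s)\bigr)
\]
satisfy \eqref{eq:common}. They are nondecreasing in $s$, because $s-\bar v_k(s)=(u-v_k)(e_k(s))$ is. They are strictly increasing near $u(\zero)$, because $\bar v_k$ is.

We convert these prices into bids by the usual revenue equivalence transformation (see Szentes, 2005). Let $Y$ be the highest value of $u$ among a bidder's rivals. It is atomless and has full support on the range of $u$. Put $b_k(s)=\E[p_k^Y\mid Y\le s]$, extended by continuity to $s=u(\zero)$. Each $b_k$ is continuous and strictly increasing.

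Let type $x$ bid $b_k(u(x))$ for good $k$. Against this strategy, the bid $b_k(r)$ wins when $Y<r$ and has expected payment $\E[p_k^Y1\{Y<r\}]$. These are the winning event and the expected payment of the report $r$ to seller $k$ in Lemma \ref{lem:suff}. A bid outside the range of $b_k$ is no better than the nearest endpoint. So this monotone strategy is an efficient equilibrium.
\end{proof}

\section{Proof of Theorem 2}

\subsection{The upper bound}

Put $\gamma=\sqrt m+2$. We first show that random demands that are feasible on average can all be served with probability $1/\gamma$. The proof uses the ordering of Lehmann, O'Callaghan and Shoham (2002), together with the duality argument for contention resolution of Chekuri, Vondr\'ak and Zenklusen (2014).

\begin{definition}
A \emph{rule} assigns to each profile of sets $(D_1,\dots,D_n)$ a group of \emph{served} bidders whose sets are pairwise disjoint.
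\end{definition}

\begin{lemma}\label{lem:serve}
Let $D_1,\dots,D_n$ be independent random subsets of $M$ with $\sum_i\Pr(k\in D_i)\le1$ for every $k$. Call $(i,S)$ a request if $S\ne\emptyset$ and $\pi_{iS}:=\Pr(D_i=S)>0$. There is a lottery over rules such that $\Pr(i\text{ is served}\mid D_i=S)=1/\gamma$ for every request.
\end{lemma}

\begin{proof}
It suffices to obtain probabilities of at least $1/\gamma$, since service can then be cancelled at random. There are finitely many rules. By the minimax theorem, it is enough to show that for any weights $w_{iS}\ge0$, some rule serves expected weight at least $\Lambda/\gamma$, where $\Lambda=\sum\pi_{iS}w_{iS}$. If one bidder contributes at least $\Lambda/\gamma$ to this sum, always serve him. Assume that no bidder does.

Scan the requests in a fixed order of decreasing $w_{iS}/\sqrt{|S|}$. A request is \emph{closed} if an earlier accepted request has the same bidder or shares a good with it. Otherwise it is \emph{open}. Accept $(i,S)$ if it is open and $D_i=S$. Let $Z$ be the total accepted weight.

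\emph{Open requests.} Let $F$ be the event that, in the scan without bidder $i$, no request accepted before the position of $(i,S)$ meets $S$. This event is independent of $D_i$. If $(i,S)$ is open, the two scans agree up to its position, so $F$ occurs. If $F$ occurs and $D_i=S$, they again agree, and $(i,S)$ is accepted. So $(i,S)$ is accepted with probability at least $\pi_{iS}\Pr((i,S)\text{ is open})$. Hence
\begin{equation}\label{eq:open}
\E\sum_{\text{open}}\pi_{iS}w_{iS}\le\E Z .
\end{equation}

\emph{Closed requests.} Fix a realization, and list the accepted requests $(i_j,S_j)$ so that their weights satisfy $w_1\ge w_2\ge\cdots$. The requests of bidder $i_1$ contribute at most $\Lambda/\gamma$. Assign every other closed request to one accepted request that closes it.

The requests assigned to $j$ have total probability at most $a_j|S_j|$, where $a_1=1$ and $a_j=2$ for $j\ge2$. Indeed, those that share a good with $S_j$ have total probability at most $|S_j|$, and those of bidder $i_j$ have total probability at most one. Let $m_j$ be the sum of $\pi_{iS}|S|$ over the requests assigned to $j$, so that $\sum_jm_j\le m$. By the scanning order and the Cauchy--Schwarz inequality, these requests contribute at most
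\[
\frac{w_j}{\sqrt{|S_j|}}\sum\pi_{iS}\sqrt{|S|}\le w_j\sqrt{a_jm_j}.
\]
Since $w_1$ is the largest weight, $\sum_ja_jw_j^2\le Z^2$. A second use of Cauchy--Schwarz gives
\begin{equation}\label{eq:closed}
\sum_{\text{closed}}\pi_{iS}w_{iS}\le\Lambda/\gamma+\sqrt m\,Z .
\end{equation}
Adding \eqref{eq:open} and the expectation of \eqref{eq:closed} yields $\Lambda\le\Lambda/\gamma+(\gamma-1)\E Z$. Thus $\E Z\ge\Lambda/\gamma$.
\end{proof}

\begin{lemma}\label{lem:upper}
Under (A1)--(A3), $\Ws\ge W^*/\gamma$.
\end{lemma}

\begin{proof}
Choose $p\in[0,\infty)^m$ to minimize
\[
\Phi(p)=p(M)+\sum_i\E\max_S\bigl[v(S,\theta_i)-p(S)\bigr].
\]
A minimizer exists because $\Phi$ is continuous and $\Phi(p)\ge p(M)$. Also $\Phi(p)\ge W^*$, since an allocation uses each good at most once.

At any prices, bidder $i$'s maximizing set $D_i$ is almost surely unique by (A1). So $\partial\Phi/\partial p_k=1-\sum_i\Pr(k\in D_i)$. At the minimizer, $\sum_i\Pr(k\in D_i)\le1$, with equality whenever $p_k>0$. It follows that
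\begin{equation}\label{eq:lp}
\sum_i\E\,v(D_i,\theta_i)=\Phi(p)\ge W^* .
\end{equation}

The mechanism is as follows. Bidder $i$ names to each seller either $\emptyset$ or a set $S$ with $\pi_{iS}>0$. The common lottery draws a rule as in Lemma \ref{lem:serve}. Seller $k$ applies this rule to the sets named to her. If a served bidder's set contains $k$, she sells him the good at price $p_k$.

Suppose that every rival $j$ names $D_j$ to all sellers, and that bidder $i$, of type $x$, names $S^k$ to seller $k$. Let $T=\{k:k\in S^k\}$. He receives a random subset $Q$ of $T$, which contains each good in $T$ with probability exactly $1/\gamma$. By (A2) and Fact 1, the restriction of $v(\cdot,x)$ to $T$ has a core vector $c$. Hence
\[
\E\,v(Q,x)\le\E\,c(Q)=c(T)/\gamma=v(T,x)/\gamma .
\]
His expected utility is therefore at most $[v(T,x)-p(T)]/\gamma$. Naming $D_i$ to every seller gives him $[v(D_i,x)-p(D_i)]/\gamma$, which is at least as large. So consistent naming is an equilibrium, and by \eqref{eq:lp} its expected welfare is at least $W^*/\gamma$.
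\end{proof}

\subsection{The lower bound}

We construct a market in which a rare type should receive all the goods. Common types can imitate him at a few sellers and obtain small packages cheaply. They must then be served often, although only one of them can be served at a time. The packages are the lines of a projective plane, the classical example of a gap between fractional and integral packing (see F\"uredi, 1981).

\begin{lemma}\label{lem:lower}
Let $q$ be a prime power with $N=q^2+q+1\le m$, and let $d=q+1$. The supremum of $W^*/\Ws$ over markets with $m$ goods and identically distributed types satisfying (A1)--(A4) is at least $N/d$.
\end{lemma}

\begin{proof}
Identify a set $P$ of $N$ goods with the points of a projective plane of order $q$. There are $N$ lines. Each line has $d$ points, each point lies on $d$ lines, and any two lines meet. For small $\varepsilon>0$, let
\[
v(S,x)=\varepsilon\sum_{k\in S}x_k+\sum_{\text{lines }\ell\subseteq S}\ \prod_{k\in\ell}x_k .
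\]
This function satisfies (A1)--(A3) and the slope condition in (A4).

Fix $\eta\in(0,1)$ and $\rho\in(0,\frac12)$, and put $c=(1-\eta)/d$. Each bidder independently draws a label from the following table.
\begin{center}
\begin{tabular}{llll}
\hline
Label&Probability&Reference type&Value of $S$ at $\varepsilon=0$\\
\hline
null&$\rho$&$\zero$&$0$\\
global&$\rho$&$c^{1/d}\,\one$&$c\cdot\#\{\text{lines }\ell\subseteq S\}$\\
line $\ell$&$(1-2\rho)/N$&indicator of $\ell$&$1\{\ell\subseteq S\}$\\
\hline
\end{tabular}
\end{center}
Given the label, his type has a continuous density that is positive in the interior of $X$ and zero on the boundary. We choose it so that the expected distance to the reference type is at most $\varepsilon$. Then (A4) holds. Conditional on a label, replacing true values by those in the last column changes any expected utility by $O(\varepsilon)$. The constants in $O(\varepsilon)$ below depend only on $m,n,\eta,\rho$, and not on the mechanism.

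Take any separate mechanism and any equilibrium, and fix a bidder $i$. Let $g_{i\ell}$ be the probability that he receives all of $\ell$, given the global label. Let $h_{i\ell}$ be the same probability given the label $\ell$. Let $\tau_k$ be his expected payment to seller $k$ given the global label, minus that given the null label. These expectations are finite, because the payments to one seller under two optimal message vectors differ by at most $v(M,\one)$.

A bidder can imitate a label at any set of sellers, by drawing a message vector from that label's equilibrium distribution and using the relevant components. We consider three such deviations.
\begin{enumerate}
\item A global bidder can imitate the null label at the sellers in $P$. Hence
\[
\tau(P)\le c\sum_\ell g_{i\ell}+O(\varepsilon).
\]
\item A null bidder can imitate label $\ell$ at all sellers. Hence the total expected payment of label $\ell$ is at least that of the null label, minus $O(\varepsilon)$.
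\item A bidder with label $\ell$ can imitate the global label at the sellers in $\ell$ and the null label elsewhere. Because the mechanism is separate, he then receives all of $\ell$ with probability $g_{i\ell}$. Together with item 2, this gives
\[
h_{i\ell}\ge g_{i\ell}-\tau(\ell)-O(\varepsilon).
\]
\end{enumerate}
Sum the last inequality over lines. Since $\sum_\ell\tau(\ell)=d\,\tau(P)$ and $1-dc=\eta$, item 1 gives
\begin{equation}\label{eq:lines}
\sum_\ell h_{i\ell}\ge\eta\sum_\ell g_{i\ell}-O(\varepsilon).
\end{equation}

At most one bidder can hold a complete line. So the welfare of the line labels, measured by the last column of the table, is
\[
\frac{1-2\rho}{N}\sum_{i,\ell}h_{i\ell}\le1 .
\]
The welfare of the global labels is $\rho c\sum_{i,\ell}g_{i\ell}$. By \eqref{eq:lines}, we conclude that
\[
\Ws\le1+\frac{\rho cN}{\eta(1-2\rho)}+O(\varepsilon).
\]
On the other hand, giving all goods to a global bidder whenever one is present shows that
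\[
W^*\ge cN\bigl(1-(1-\rho)^n\bigr)-O(\varepsilon).
\]
Let $\varepsilon\to0$, then $n\to\infty$, then $\rho\to0$, and finally $\eta\to0$. The resulting lower bound on $W^*/\Ws$ tends to $N/d$.
\end{proof}

Lemma \ref{lem:upper} gives the upper bound in Theorem 2. Lemma \ref{lem:lower} gives the lower bound, since $N/d=q+\frac1{q+1}$ and $(q+\frac12+\frac1{q+1})^2>N$. By the prime number theorem, the largest prime $q$ with $q^2+q+1\le m$ is $(1-o(1))\sqrt m$. This completes the proof of Theorem 2.

\section{Conclusion}

In the markets studied here, changing the auction format cannot remove the inefficiency of selling complements separately. For two goods with some synergy, separate sealed-bid mechanisms can be efficient only when the goods are never worth splitting. For $m$ goods, the best such mechanisms lose a factor asymptotic to $\sqrt m$ in the worst case. Both conclusions allow the sellers to agree on their rules and to ask for complete valuations. Avoiding these losses requires a link between the sales, such as package bids or a check that a bidder's reports agree.

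Several questions remain. We have not determined whether (A4) can be dropped from Theorem 1 for clusters of three or more goods; it excludes the uniform distribution, which our two-good result covers. Theorem 1 also uses a common value function and a common support, and it does not identify the best separate mechanism when efficiency fails. Finally, our sellers do not act strategically. The lower bounds apply to whichever separate mechanisms they choose, but revenue-maximizing sellers may fall short of the guarantee in Theorem 2.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Alaei, S. (2014). Bayesian combinatorial auctions: expanding single buyer mechanisms to many buyers. \emph{SIAM Journal on Computing} 43.

Bikhchandani, S. (1999). Auctions of heterogeneous objects. \emph{Games and Economic Behavior} 26.

Bondareva, O. N. (1963). Some applications of linear programming methods to the theory of cooperative games. \emph{Problemy Kibernetiki} 10.

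Chekuri, C., J. Vondr\'ak and R. Zenklusen (2014). Submodular function maximization via the multilinear relaxation and contention resolution schemes. \emph{SIAM Journal on Computing} 43.

Essaidi, M. (2026). Approximating optimal welfare in complementary allocation under decentralized information. arXiv:2609.14301.

Feldman, M., H. Fu, N. Gravin and B. Lucier (2013). Simultaneous auctions are (almost) efficient. \emph{Proceedings of STOC}. arXiv:1209.4703.

F\"uredi, Z. (1981). Maximum degree and fractional matchings in uniform hypergraphs. \emph{Combinatorica} 1.

Gentry, M., T. Komarova, P. Schiraldi and W. Shin (2019). On monotone strategy equilibria in simultaneous auctions for complementary goods. \emph{Journal of Mathematical Economics} 85.

Goeree, J. K. and Y. Lien (2016). On the impossibility of core-selecting auctions. \emph{Theoretical Economics} 11.

Hassidim, A., H. Kaplan, Y. Mansour and N. Nisan (2011). Non-price equilibria in markets of discrete goods. arXiv:1103.3950.

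Holmstr\"om, B. (1979). Groves' scheme on restricted domains. \emph{Econometrica} 47.

Jehiel, P. and B. Moldovanu (2001). Efficient design with interdependent valuations. \emph{Econometrica} 69.

Krishna, V. and R. W. Rosenthal (1996). Simultaneous auctions with synergies. \emph{Games and Economic Behavior} 17.

Lavi, R. and C. Swamy (2011). Truthful and near-optimal mechanism design via linear programming. \emph{Journal of the ACM} 58.

Lehmann, D., L. I. O'Callaghan and Y. Shoham (2002). Truth revelation in approximately efficient combinatorial auctions. \emph{Journal of the ACM} 49.

Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{Journal of Mathematical Economics} 16.

Rostek, M. and J. H. Yoon (2021). Exchange design and efficiency. \emph{Econometrica} 89.

Roughgarden, T. (2014). Barriers to near-optimal equilibria. \emph{Proceedings of FOCS}.

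Shapley, L. S. (1967). On balanced sets and cores. \emph{Naval Research Logistics Quarterly} 14.

Shapley, L. S. (1971). Cores of convex games. \emph{International Journal of Game Theory} 1.

Shin, W. (2013). Simultaneous auctions for complementary goods. arXiv:1312.2641.

Szentes, B. (2005). Equilibrium transformations and the revenue equivalence theorem. \emph{Journal of Economic Theory} 120.

Wittwer, M. (2021). Connecting disconnected financial markets? \emph{American Economic Journal: Microeconomics} 13.

Yokoo, M., Y. Sakurai and S. Matsubara (2004). The effect of false-name bids in combinatorial auctions: new fraud in internet auctions. \emph{Games and Economic Behavior} 46.

\endgroup

\end{document}
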